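# THE COST OF INTEGRATING TO ONE IN LOCAL BANDWIDTH CHOICE FOR CONDITIONAL DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimating the transition density $f(y\mid z)$ of a stationary Markov chain on the circle, at a fixed $z$ and every $y$, when the density is smooth and lies between $1/2$ and $2$. An estimate is judged by the worst-case ratio of its pointwise mean squared error to a bias–variance bound for the kernel estimate with ideal local bandwidth. The kernel is of polynomial type, and bandwidths are at most $H$, where $N=nH^2\to\infty$ and $H\log N=O(1)$. Among all estimates whose integral is within $\eta\le1$ of one, the least ratio has exact order $\eta^{-2}\log(1+\eta^2N^{1/2})$. Thus integrating to one raises the cost of local bandwidth choice from $\log N$ to $N^{1/2}$, an order already attained with a constant bandwidth. We also find the exact orders for a weaker benchmark, and for adaptation to two nearby pointwise Hölder classes. Both again show a polynomial cost.

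**Keywords:** Conditional density estimation; local bandwidth choice; normalization; lower bounds.

**JEL No.:** C14, C22

## 1 Introduction

It is usually thought a small matter that a density estimate fails to be a density. Under integrated squared error the view is well founded, since the estimate can be corrected without loss (Gajek, 1986; Glad, Hjort and Ushakov, 2003). For conditional densities, Cattaneo, Chandak, Jansson and Ma (2024) give a corrected local polynomial estimate and its distribution theory, with a bandwidth that does not depend on the point of estimation.

Chen, Linton and Robinson (2001) examined the question for the kernel ratio estimate, which goes back to Roussas (1969) and Rosenblatt (1969). They showed that a common bandwidth in numerator and denominator makes the estimate integrate to one, a feature they called Property 1. They also derived the bandwidth $a(y,z)$ that minimizes asymptotic mean squared error at a point. The two recommendations cannot in general be followed together, because their argument for Property 1 needs a bandwidth that is free of $y$. One might hope that some other estimate has both advantages.

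Each is available separately. The methods of Lepski (1990) and Lepski, Mammen and Spokoiny (1997) imitate an ideal local bandwidth at a logarithmic cost, which is unavoidable (Lepski, 1990; Brown and Low, 1996). For conditional densities, Bertin, Lacour and Rivoirard (2016) adapt locally in $z$, with a loss integrated over $y$. Nguyen, Lacour and Rivoirard (2022) adapt locally in both arguments, with no constraint on the integral. Devroye and Lugosi (2000) have a negative result for variable bandwidths, but it concerns the $L_1$ error of unconditional estimates, and not normalization.

We show that the two advantages are incompatible, and determine up to constant factors the whole trade-off between them. The setting is a Markov chain on the circle with transition density between fixed positive bounds, and the criterion is worst-case pointwise efficiency. By this criterion, no estimate with Property 1 improves in order on the kernel estimate with a suitable constant bandwidth. Conversely, any estimate that pays only the logarithmic cost has, for some densities, expected mass exceeding one by a fixed amount. A polynomial cost persists under a weaker benchmark, and in a formulation that involves no kernel. We know of no earlier bounds of this kind.

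Our lower bounds use the change of measure of Lepski (1990) and Brown and Low (1996) at every $y$, and then integrate. Cai, Low and Zhao (2007) used such inequalities to relate local to global risks. Our upper bounds use Lepski's rule and a stopping argument of Calderón–Zygmund type. Section 2 defines the benchmarks and describes the obstruction, and Section 3 contains the assumptions, results and proofs.

## 2 Kernel Estimates, Their Mass and the Ideal Bandwidth

We observe $X_1,\dots,X_{n+1}$ from a stationary Markov chain on the circle $\mathbb T=\mathbb R/\mathbb Z$, which spares us boundary corrections. Differences of points are represented in $(-1/2,1/2]$. The transition, joint and marginal densities are $f(x\mid w)$, $f(x,w)$ and $f(w)$. The conditioning value $z$ is fixed throughout. With $K_a(u)=K(u/a)/a$, the kernel estimate with common bandwidth $a$ is

$$\hat f_a(y)=\frac{\sum_{i=1}^nK_a(y-X_{i+1})K_a(z-X_i)}{\sum_{i=1}^nK_a(z-X_i)},\tag{2.1}$$

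taken to be one if the denominator vanishes. It is a probability density in $y$.

Let $\bar f_a(y)$ be the ratio of the expectations of numerator and denominator, and put $\sigma_a=(na^2)^{-1/2}$. We measure bias either at $y$ or over the window about $y$:

$$B(y,h)=\sup_{0<a\le h}|\bar f_a(y)-f(y\mid z)|,\qquad B^*(y,h)=\sup_{|x-y|\le h}B(x,h).$$

Given a largest bandwidth $H$, put $N=nH^2$ and

$$R(y)=\inf_{0<h\le H}\{B(y,h)^2+\sigma_h^2\},\qquad R^*(y)=\inf_{0<h\le H}\{B^*(y,h)^2+\sigma_h^2\}.$$

Then $1/N\le R\le R^*$. These are finite-sample versions of the minimized asymptotic mean squared error of Chen, Linton and Robinson (2001). The supremum over $a$ is the customary device for excluding accidental zeros of the bias. By Lemma 1 below, (2.1) attains $R(y)$ up to a constant if the bandwidth is chosen with knowledge of $f$.

An *estimate* is any jointly measurable function $T(y)$ of $y$ and the data. For $0\le\eta\le1$, let $\mathcal T(\eta)$ consist of the nonnegative estimates with $|\int T-1|\le\eta$ for every sample. With $\mathcal F$ as in Assumption P below, define

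$$\Pi(\eta)=\inf_{T\in\mathcal T(\eta)}\ \sup_{f\in\mathcal F}\ \sup_y\frac{E\{T(y)-f(y\mid z)\}^2}{R(y)}.\tag{2.2}$$

Define $\Pi^*(\eta)$ likewise from $R^*$. Our lower bounds are proved for the larger class of estimates, possibly taking negative values, that satisfy only

$$E\int T(y)\,dy\le1+\eta\quad\text{for all }f\in\mathcal F.\tag{2.3}$$

The obstruction is as follows. Suppose that, for conditioning values in a thin strip about $z$, the density has a spike whose mass is taken evenly from all other $y$, leaving a shallow trough. The spike is easily detected, and an efficient estimate must reproduce it. For each $y$ in the trough, however, there is a second density, hard to distinguish from the first, in which the trough is filled in near $y$. Under that density the ideal bandwidth at $y$ is large and great accuracy is demanded. An efficient estimate must therefore ignore the trough at every $y$, and so it has too much mass.

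## 3 The Cost of Normalization

We use the following conditions.

**Assumption P:** The transition density belongs to the class $\mathcal F$ of infinitely differentiable transition densities on $\mathbb T$ with values in $[1/2,2]$.

**Assumption K:** $K$ is a probability density that equals a polynomial in $|u|$ on $[-1,1]$ and vanishes elsewhere.

**Assumption B:** $N=nH^2\to\infty$ and $H\log N=O(1)$ as $n\to\infty$.

**Remarks:** (1) Under P the marginal density also lies in $[1/2,2]$, and the chain is uniformly mixing at a geometric rate. Our lower bounds thus owe nothing to strong dependence. No bound is placed on derivatives.

(2) Assumption K covers the uniform, triangular, Epanechnikov and biweight kernels.

(3) Assumption B allows $H=n^{-1/6}$, the order of the optimal bandwidth under two derivatives, and also $H=1/\log n$.

(4) All bounds are for sufficiently large $n$, uniformly in $f$, $y$ and $\eta$. Positive constants $c,C$ depend only on $K$, on the bound in Assumption B, and on the smoothness indices in Theorem 5. We write $\|\cdot\|_p$ for the $L_p$ norm of a random variable, and $g_I$ for the average of a function $g$ over an arc $I$.

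We first bound the stochastic error, both at a point and averaged over an arc.

**Lemma 1** *Under Assumptions P and K, let $n^{-1/2}\le a\le1/4$, $p\ge2$, and let $I$ be an arc of length $h$. Then*

$$\|\hat f_a(y)-\bar f_a(y)\|_p\le C(p^{1/2}\sigma_a+p\sigma_a^2),\qquad\|(\hat f_a-\bar f_a)_I\|_p\le Cp\,(nah)^{-1/2}.$$

*Proof.* We use the inequality of Freedman (1975): if martingale differences are bounded by $M$, and their conditional variances sum to at most $V$, then their sum exceeds $\xi$ in modulus with probability at most $2\exp\{-\xi^2/(2V+2M\xi)\}$.

Let $G$ be a probability density on $\mathbb T^2$ bounded by $M$, so that $M\ge1$. Let $S$ be the centred mean of $G(X_i,X_{i+1})$, $i\le n$. Extend the chain to $X_0$ and put $\varphi(X_{i-1})=E\{G(X_i,X_{i+1})\mid X_{i-1}\}\in[0,4]$. Along odd $i$, and along even $i$, the variables $G(X_i,X_{i+1})-\varphi(X_{i-1})$ are martingale differences. Their moduli and conditional variances are at most $4M$.

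The transition operator $Q$ contracts oscillations by a factor $1/2$, so $u=\sum_{j\ge0}Q^j(\varphi-E\varphi)$ satisfies $|u|\le8$. Moreover

$$\sum_{i=1}^n\{\varphi(X_{i-1})-E\varphi\}=u(X_0)-u(X_n)+\sum_{i=1}^n\{u(X_i)-Qu(X_{i-1})\}.$$

Applying Freedman's inequality to the three martingales gives

$$P(|S|>\xi)\le C\exp\Big\{-\frac{cn\xi^2}{M(1+\xi)}\Big\},\qquad\|S\|_p\le C\{(pM/n)^{1/2}+pM/n\}.$$

Now let $h\ge a$, and replace $K_a(y-X_{i+1})$ in (2.1) by $g(X_{i+1})$, where $g$ is a density bounded by $C/h$. Divide numerator and denominator by $n$. The last display applies to both, with $M=C/(ah)$.

The denominator has mean at least $1/2$, and the ratio of means is at most $2$. When the denominator exceeds $1/4$, the error in the ratio is thus at most a constant times the sum of the two absolute errors. The contrary event has probability at most $Ce^{-cna}$, by the same display with $M=C/a$. On it the error is at most $C/h$, so it contributes at most $Ch^{-1}e^{-cna/p}\le Cp/(nah)$ to the norm. Altogether the norm is at most $C\{p^{1/2}(nah)^{-1/2}+p(nah)^{-1}\}$.

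Taking $h=a$ and $g=K_a(y-\cdot)$ gives the first claim. Taking $g=h^{-1}\int_IK_a(x-\cdot)\,dx$ gives the second for $h\ge a$. For $h<a$ it follows from the first by Minkowski's inequality. ∎

We next construct the spike and trough. Fix $\gamma\in(0,1/4)$ and a smooth even function $v$ on $\mathbb R$ such that $|v|\le1$, $v=1$ on $[-\gamma,\gamma]$, $v=0$ outside $[-1,1]$, and $\int v(u)|u|^jdu=0$ for $j=0$ up to the degree of the polynomial in Assumption K.

To obtain $v$, take a cut-off function equal to one on $[-\gamma,\gamma]$ and supported in $[-2\gamma,2\gamma]$. Its moments are $O(\gamma)$, so for small $\gamma$ they can be cancelled by a small smooth function supported in $1/2\le|u|\le1$. It follows that

$$\int K_a(u)v(u/b)\,du=0\quad\text{whenever }a\ge b.\tag{3.1}$$

Let $\phi$ be smooth, with $0\le\phi\le1/4$, and vanish outside a closed arc $J$ of length $|J|\le1/2$. Put $\delta=\int\phi$. Take $b,\rho\in(0,\gamma/4]$ and, for $y\notin J$, radii $0<\rho_y\le\rho$. Define

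$$f_J(x\mid w)=1+\{\phi(x)-\delta\}\,v\Big(\frac{w-z}b\Big),$$

$$f_y(x\mid w)=f_J(x\mid w)+\delta\,v\Big(\frac{\gamma(x-y)}{\rho_y}\Big)v\Big(\frac{w-z}b\Big),\qquad y\notin J.$$

For $y\in J$ put $f_y=f_J$. These functions lie in $[1/2,3/2]$ and integrate to one in each argument. They therefore belong to $\mathcal F$ and have uniform stationary laws.

**Lemma 2** *Let $T$ satisfy (2.3). Suppose that for each $y$ the root mean squared error of $T(y)$ under $f_y$ is at most $e(y)$, where $e$ is bounded and measurable. Then, with $C_1=20/\gamma$,*

$$\frac\delta2\le\eta+\int_Je+\exp(C_1n\delta^2\rho b)\int_{\mathbb T\setminus J}e.$$

*Proof.* Consider transition densities $f,f'$ with values in $[1/2,3/2]$ and uniform stationary laws, and put $q=f^2/f'\le5$. Then $\int q(x\mid w)dx=1+\Delta(w)$, where $\Delta(w)=\int(f-f')^2/f'\,dx$.

Let $Z_k$ be the integral of $\prod_{i\le k}q(x_{i+1}\mid x_i)$ over $\mathbb T^{k+1}$, with $Z_0=1$. This sequence is nondecreasing. For $k\ge1$, integrating out $x_1,\dots,x_k$ leaves a function of $x_{k+1}$ bounded by $5Z_{k-1}\le5Z_k$. Hence $Z_{k+1}\le Z_k(1+5\int\Delta)$ for all $k\ge0$, and the likelihood ratio satisfies

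$$E_{f'}(dP_f/dP_{f'})^2=Z_n\le\exp\Big\{10n\iint(f-f')^2\Big\}.\tag{3.2}$$

For $y\notin J$ we have $f_y(y\mid z)=1$ and $\iint(f_J-f_y)^2\le4\delta^2\rho b/\gamma$. By the Cauchy–Schwarz inequality,

$$E_{f_J}T(y)\ge1-\exp(C_1n\delta^2\rho b)\,e(y).$$

For $y\in J$ we have $E_{f_J}T(y)\ge1+\phi(y)-\delta-e(y)$. Integrate over $y$, and use (2.3) and $\int_J(\phi-\delta)=\delta(1-|J|)\ge\delta/2$. ∎

We can now give the main result.

**Theorem 3** *Under Assumptions P, K and B, uniformly in $0\le\eta\le1$,*

$$\Pi(\eta)\asymp\Psi(\eta):=\eta^{-2}\log(1+\eta^2N^{1/2}),\qquad\Psi(0):=N^{1/2}.$$

*Hence, among estimates that integrate to one, the best order of the worst-case ratio in (2.2) is $N^{1/2}$. It is attained by $\hat f_b$ with the constant bandwidth given by $nb^2=N^{1/2}$. With no restriction on mass the best order is $\log N$, and any estimates attaining it satisfy*

$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F}E\int T(y)\,dy>1.$$

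*Proof.* Note that $\Psi$ decreases from $N^{1/2}$ to $\log(1+N^{1/2})$.

*Lower bound.* We treat $R$ and $R^*$ together, for later use. Let $\Lambda^2$ be the worst-case ratio of $T$. Taking $h=n^{-1/2}$ shows that $R^*\le4$. Also, for $h\le H$,

$$R^*(y)\le\sigma_h^2\quad\text{if $f(x\mid w)$ is constant on }|x-y|\le2h,\ |w-z|\le h.\tag{3.3}$$

We first recall the usual two-point bound. Put $b=mn^{-1/2}\le H$. Compare $f\equiv1$, for which $R^*(y)=1/N$, with $1+\frac14v((x-y)/b)v((w-z)/b)$, for which $R^*(y)\le C/m^2$. By (3.2),

$$1/4\le\Lambda\{C/m+e^{Cm^2}N^{-1/2}\}.$$

Choosing $m^2=c\log N$ with $c$ small gives, for every estimate and either benchmark,

$$\Lambda^2\ge c\log N.\tag{3.4}$$

Now let $T$ satisfy (2.3). Take $\delta$, $m$ and $m'$ with

$$\max(4\eta,N^{-1/2})\le\delta\le1/16,\qquad1\le m\le m'\le N^{1/2},$$

and put $b=mn^{-1/2}$, $\rho=m'n^{-1/2}$. Let $\phi$ be one quarter of the indicator of an arc of length $4\delta$, convolved with a smooth density whose support is an arc of length $n^{-1/2}$. Let $J$ be the support of $\phi$, so that $|J|\le5\delta$. Write $d(y)$ for the distance from $y$ to the nearer end of $J$, and set

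$$\rho_y=\min\{d(y),\rho\},\qquad\omega(y)=\min\{1,\,n^{-1/2}/d(y)\}.$$

Separating $d\le H$ from $d>H$, Assumption B gives

$$\int\omega\le Cn^{-1/2}\log N+N^{-1/2}\le CN^{-1/2}.$$

If $y\in J$ and $d(y)\ge2n^{-1/2}$, then $f_J$ is constant on $|x-y|\le d(y)/2$, $|w-z|\le\gamma b$. If $y\notin J$, then $f_y=1$ on $|x-y|\le\rho_y$. By (3.3) and $R^*\le4$, we have under $f_y$

$$R^*(y)^{1/2}\le C\{\omega(y)+1/m\}\quad(y\in J),$$

$$R^*(y)^{1/2}\le C\{\omega(y)+1/m'\}\quad(y\notin J).$$

For $R$ the second bound can be improved when $m'=m$. If $y\notin J$ and $d(y)\ge b$, then $\bar f_a(y)=1$ for every $a\le H$: for $a\le b$ by constancy, and for $a\ge b$ by (3.1). Thus $R(y)=1/N$ there. If $d(y)<b$, then $1/m\le\omega(y)$. So $1/m'$ may be replaced by $N^{-1/2}$.

Lemma 2 and $\eta\le\delta/4$ now yield

$$1\le C\Lambda\Big\{\frac1m+\frac{\exp(C_1\delta^2mm')}{\delta m''}\Big\}.\tag{3.5}$$

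Here $m''=m'$ for $R^*$, while for $R$ we take $m'=m$ and $m''=N^{1/2}$.

For $R$, suppose $\eta\le\eta_0$, a small constant, and choose

$$\delta=4\max(\eta,N^{-1/4}),\qquad W=\delta^2N^{1/2}\ge16,\qquad m^2=\frac{\log W}{2C_1\delta^2}.$$

For small $\eta_0$ and large $n$ these choices are admissible. The two terms in braces in (3.5) are $O(\delta/\sqrt{\log W})$ and $\delta W^{-1/2}$. Hence

$$\Lambda^2\ge c\delta^{-2}\log W\ge c\Psi(\eta).$$

For $\eta>\eta_0$ the conclusion follows from (3.4). The final assertion of the theorem also follows, since $\Psi(\eta)/\log N\to1/(2\eta^2)$ for each fixed $\eta>0$.

*Upper bound.* Fix $y$ and $h\le H$, and put $r^2=B(y,h)^2+\sigma_h^2\ge1/N$. We find $T\in\mathcal T(\eta)$, not depending on $h$, with

$$\|T(y)-f(y\mid z)\|_{12}\le C\Psi(\eta)^{1/2}r.\tag{3.6}$$

Put $\lambda=\log(1+\eta^2N^{1/2})$. If $\lambda<1$, then $\Psi\asymp N^{1/2}$, and we take $T=\hat f_b$ with $\sigma_b=N^{-1/4}$. When $h\ge b$, Lemma 1 bounds the error by $r+C\sigma_b\le CN^{1/4}r$. When $h<b$, the error is at most $C$, while $N^{1/4}r\ge1$.

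If $\lambda\ge1$, we use Lepski's rule with a floor on the bandwidth. For a constant $C_2\ge1$, define

$$nb^2=16C_2^2\Psi,\qquad a_j=2^jb\le H,\qquad\tau_j=C_2(\lambda+j)^{1/2}\sigma_{a_j}\quad(j\ge0).$$

For large $n$ we have $n^{-1/2}\le b\le H$. Also $4\tau_0=\eta$, $\tau_j/2\le\tau_{j+1}\le\tau_j$, and $\lambda+j\le C\log N\le C\Psi$.

Let $T(y)=\hat f_{a_j}(y)$ for the largest $j$ such that

$$|\hat f_{a_j}(y)-\hat f_{a_i}(y)|\le4\tau_i\quad\text{for all }i\le j.$$

Then $T\ge0$ and $|T-\hat f_b|\le\eta$ everywhere, so $T\in\mathcal T(\eta)$.

Let $\Omega$ be the event that $|\hat f_{a_j}(y)-\bar f_{a_j}(y)|\le\tau_j$ for all $j$. Apply Lemma 1 and Markov's inequality with $p=24(\lambda+j)$, noting that $p\sigma_{a_j}^2\le24$. For $C_2$ large enough this gives

$$P(\Omega^c)\le\sum_je^{-24(\lambda+j)}\le2e^{-24\lambda}.$$

If $r\ge\sigma_b$, then $\Psi^{1/2}r\ge c$, and (3.6) holds because its left side is bounded. Otherwise $h>b$ and $r<\tau_0$. Let $k$ be the largest index with $a_k\le h$ and $\tau_k\ge r$. Either $2a_k>h$ or $\tau_{k+1}<r$, and in both cases $\tau_k\le C\Psi^{1/2}r$.

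On $\Omega$ we have $|\hat f_{a_i}(y)-f(y\mid z)|\le2\tau_i$ for $i\le k$. The selected index is then at least $k$, so $|T(y)-f(y\mid z)|\le6\tau_k$.

Finally, $\|T(y)-f(y\mid z)\|_{24}\le\eta+C\sigma_b+r\le C\eta$. By Hölder's inequality, $\Omega^c$ contributes to (3.6) at most

$$C\eta e^{-\lambda}\le C\eta^{-1}N^{-1/2}\le C\Psi^{1/2}r.\qquad∎$$

For example, with $H=n^{-1/6}$, Property 1 raises the cost from $\log n$ to $n^{1/3}$.

The proof exploited, through (3.1), a trough that causes no kernel bias at a point where it has been filled in. It may be felt that $R$ asks too much in that case. The benchmark $R^*$ takes account of the bias throughout the window, and our lower bound for it uses only $R^*\le4$ and (3.3). That bound therefore applies to any benchmark with these two properties. The cost is now smaller but still polynomial.

**Theorem 4** *Under Assumptions P, K and B, uniformly in $0\le\eta\le1$,*

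$$\Pi^*(\eta)\asymp\log N+\min(N^{1/3},\eta^{-1}).$$

*Hence, among estimates that integrate to one, the best order is $N^{1/3}$.*

*Proof.* Put $\epsilon=\max(\eta,N^{-1/3})$.

*Lower bound.* If $\epsilon\le1/64$, take $\delta=4\epsilon$, $m=\delta^{-1/2}$ and $m'=\delta^{-3/2}$ in (3.5). This gives $\Lambda^2\ge c/\epsilon$. Together with (3.4), it proves the bound for all $\eta$.

*Upper bound.* Let $\tilde f$ be the estimate of Theorem 3 for $\eta=1$, truncated to $[1/2,2]$. By (3.6),

$$\|\tilde f(x)-f(x\mid z)\|_{12}\le C\{R(x)\log N\}^{1/2}.\tag{3.7}$$

Now put

$$\Lambda^2=\log N+1/\epsilon,\qquad b=\Lambda n^{-1/2},\qquad\theta_h=\Lambda\sigma_h=b/h,\qquad g=\hat f_b-\tilde f.$$

Divide $\mathbb T$ into arcs of the largest dyadic length not exceeding $H$. Repeatedly bisect any arc $I$, of length $h$ say, for which $|g_I|>\max(\epsilon,\theta_h)$. The process stops because $g$ is bounded.

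On a final arc with $|g_I|\le\eta$ put $T=\tilde f$. On the other final arcs put $T=\tilde f\,(\hat f_b)_I/\tilde f_I$. Since $\int\hat f_b=1$, we have $T\in\mathcal T(\eta)$.

A rescaled arc satisfies $\eta<|g_I|\le\max(\epsilon,\theta_h)$. If $\epsilon>\eta$, then $\theta_h\ge\Lambda N^{-1/2}\ge N^{-1/3}=\epsilon$. So in either case $|g_I|\le\theta_h$, and on every final arc of length $h$,

$$|T-\tilde f|\le4\theta_h.\tag{3.8}$$

Fix $y$ and $h^*\le H$, and put $r^2=B^*(y,h^*)^2+\sigma_{h^*}^2$. Let $k$ be the dyadic length with $k\le(r\sqrt n)^{-1}<2k$. Then $k\le h^*$ and $\Lambda r\le\theta_k<2\Lambda r$. For dyadic $h\le k$, let $I(h)$ be the dyadic arc of length $h$ containing $y$.

At each $x\in I(h)$ we have $R(x)\le r^2$. We also have $|\bar f_b(x)-f(x\mid z)|\le2\Lambda r$: if $b\le h^*$ the left side is at most $r$, and if $b>h^*$ then $\Lambda r>1$. Moreover $(nbh)^{-1}=\theta_h/\Lambda^2\le\epsilon\theta_h$. With $\mu=\max(\epsilon,\theta_k)$, Lemma 1 and (3.7) give

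$$\|g_{I(h)}\|_{12}\le C\{\theta_k+(\epsilon\theta_h)^{1/2}\}\le C(\mu\theta_h)^{1/2}.$$

Let $\pi_h$ be the probability that $|g_{I(h)}|>\max(\epsilon,\theta_h)$. By Markov's inequality,

$$\pi_h\le C(\mu/\theta_h)^6,\qquad\pi_k\le C(\theta_k/\mu)^6.$$

For the final arc containing $y$ to have length $h/2$, where $h\le k$, both $I(k)$ and $I(h)$ must be bisected. This has probability at most $(\pi_k\pi_h)^{1/2}\le C(\theta_k/\theta_h)^3$. Summing over dyadic $h\le k$ and using (3.8),

$$E\{T(y)-\tilde f(y)\}^2\le16\theta_k^2+C\sum_{h\le k}\theta_h^2(\theta_k/\theta_h)^3\le C\Lambda^2r^2.$$

Combine this with (3.7) and take the infimum over $h^*$. ∎

We finally dispense with kernel benchmarks. For $0<s\le2$, let $\Sigma(s,y)$ consist of the $f\in\mathcal F$ for which there are affine functions $l_1,l_2$, constant if $s\le1$, such that for all $x,w$,

$$|f(x,w)-l_1(x-y,w-z)|\le\max(|x-y|,|w-z|)^s,$$

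$$|f(w)-l_2(w-z)|\le|w-z|^s.$$

These are Hölder conditions at the single point $(y,z)$. The associated rate is $\psi_s=n^{-s/(2s+2)}$.

**Theorem 5** *Let Assumption P hold and let $0<s<t\le\min(2,2s)$. Then*

$$\inf_{T\in\mathcal T(0)}\ \max_{u\in\{s,t\}}\ \sup_y\ \sup_{f\in\Sigma(u,y)}\psi_u^{-2}E\{T(y)-f(y\mid z)\}^2\asymp n^\kappa,$$

*where*

$$\kappa=\frac{st(t-s)}{(s+1)(t+1)(2st+s+t)}.$$

*The infimum over $\mathcal T(1)$ is $O(\log n)$. In particular, for $s=1$ and $t=2$ the cost of integrating to one is of exact order $n^{1/21}$.*

*Proof.* Fix any kernel satisfying Assumption K. By its symmetry, for $f\in\Sigma(u,y)$ and $a,|x-y|\le1/4$,

$$|\bar f_a(x)-f(x\mid z)|\le C(a+|x-y|)^u.\tag{3.9}$$

With $H=1/\log n$ this gives $R(y)\le C\psi_u^2$, so the claim about $\mathcal T(1)$ follows from Theorem 3.

Put $\ell=\psi_t/\psi_s$ and $L=\ell^{-1/(2+1/s+1/t)}=n^{\kappa/2}$. Define

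$$A=L\psi_s,\qquad D=L\psi_t=A\ell,\qquad b=A^{1/s},\qquad\rho=D^{1/t}.$$

We have $1\le L\le1/\ell$, and $t\le2s$ gives $\psi_s\le\ell^{t+1}$. Using also $\psi_u^{1+1/u}=n^{-1/2}$, we find

$$nD^2\rho b=1,\qquad D\le A\le\ell^t,\qquad\sigma_b\le A/L,\qquad\sigma_\rho\le D.$$

These relations imply $b\le\rho\le\ell$.

*Lower bound.* Let $\phi_0$ be a smooth density on $[-1,1]$, vanishing with all its derivatives at the ends, and let $c_0<1$ be a small constant. In Lemma 2 take

$$\phi(x)=c_0A\phi_0(x/\ell),\qquad J=[-2\ell,2\ell],\qquad\rho_y=\rho,$$

so that $\delta=c_0D$.

The derivatives of $f_J-1$ of order $j=0,1,2$ are $O(c_0b^{s-j})$. Use Taylor's formula at distances below $b$, and the bounds for $j=0,1$ at larger distances. This shows that $f_J\in\Sigma(s,y)$ for every $y$, if $c_0$ is small.

For $y\notin J$, the function $f_y-1$ vanishes when $|x-y|\le\rho$. It is at most $2c_0\rho^t$ in modulus when $|x-y|\le\ell$, and is $O(c_0\ell^t)$ everywhere. Hence $f_y\in\Sigma(t,y)$.

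If $T$ has worst-case ratio $\Lambda^2$, Lemma 2 now gives

$$c_0L\psi_t/2\le\Lambda(4\ell\psi_s+e^{C_1}\psi_t)\le C\Lambda\psi_t.$$

Thus $\Lambda\ge cL$.

*Upper bound.* Let $U(x)$ be the point of $[(1-A)\hat f_b(x),(1+A)\hat f_b(x)]$ nearest to $\hat f_\rho(x)$. Divide $\mathbb T$ into arcs $I$ with lengths between $\rho/2$ and $\rho$. On each put $T=U\,(\hat f_b)_I/U_I$, with $0/0=1$. Then $T\in\mathcal T(0)$ and, for large $n$, $|T-\hat f_b|\le4A\hat f_b$.

If $f\in\Sigma(s,y)$, Lemma 1 and (3.9) give

$$\|T(y)-f(y\mid z)\|_2\le C(A+b^s+\sigma_b)\le CA.$$

Suppose instead that $f\in\Sigma(t,y)$, with $y\in I$, and write $f_I$ for the average of $f(\cdot\mid z)$ over $I$. For all $x\in I$ and each fixed $p$, the same two results give

$$\|\hat f_\rho(x)-f(x\mid z)\|_p\le C_pD,\qquad\|\hat f_b(x)-f(x\mid z)\|_p\le C_pA/L,$$

$$\|(\hat f_b)_I-f_I\|_p\le C_pD.$$

We can have $U(x)\ne\hat f_\rho(x)$ only if one of the first two errors exceeds $A/10$. Since $L$ is a positive power of $n$, the probability of this decays faster than every power of $n$. All the estimates are bounded by $C/b\le Cn^{1/2}$, so $\|U(x)-f(x\mid z)\|_p\le C_pD$ as well.

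Thus $U(y)$, $(\hat f_b)_I$ and $U_I$ are within $O(D)$, in every $L_p$, of $f(y\mid z)$, $f_I$ and $f_I$ respectively. Outside an event whose probability again decays faster than every power of $n$, all three errors are below $1/4$. There the map $(u_1,u_2,u_3)\mapsto u_1u_2/u_3$ is Lipschitz, because $f_I\ge1/2$. Hence $\|T(y)-f(y\mid z)\|_2\le CD$. ∎

Every nondegenerate interval of smoothness indices in $(0,2]$ contains a pair covered by Theorem 5. No estimate that integrates to one can therefore adapt, even up to logarithmic factors, over the pointwise classes indexed by such an interval.

Our bounds are worst-case ones, and the least favourable densities change with $n$. They do not conflict with the expansions of Chen, Linton and Robinson (2001) for a fixed density. They show instead that the restriction to bandwidths free of $y$, on which Property 1 rests there, reflects a limit on all estimates. We have not determined the cost for $t>2s$, or for several conditioning variables.
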